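# Minimax Regret of Contextual Dynamic Pricing with Least-Squares Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to customers whose valuations are an unknown function of an observed context plus noise from an unknown Lipschitz distribution. The seller sees only whether each customer buys. For general valuation classes, the standard route to a tractable policy is to access the class through a regression oracle. We determine the best regret that any such policy can achieve. For horizon $T$, a class of log-cardinality $H$, and an exact weighted least-squares oracle, it is
$$\tilde\Theta\big(T^{2/3}+H^{2/5}T^{3/5}\big).$$
The upper bound improves the known rate $H^{1/3}T^{2/3}$. It needs no sup-norm estimation guarantee, no condition on the context distribution, and no shape condition on revenue. The lower bound holds against $\exp(\tilde\Omega(H))$ adaptive oracle calls. Its second term holds even for a known noise distribution, on instances where enumerating the class gives regret $\tilde O(\sqrt{HT})$. Reducing pricing to regression therefore has an unavoidable polynomial cost. If the oracle's labels are restricted to $[-\Lambda,\Lambda]$, the optimal regret gains the term $(H/\Lambda)^{1/3}T^{2/3}$, so the earlier rate is optimal for bounded labels.

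## 1 Introduction

In contextual dynamic pricing, a seller observes a customer's features, posts a price, and learns whether the customer buys. The valuation is the sum of an unknown function $v^*$ of the features and market noise with an unknown distribution $F$. Both must be learned from binary feedback while revenue is being collected.

Realistic valuation models are too large to enumerate, but they can often be fitted by regression. Gong, You and Zhang (2024) built a pricing policy on this observation. Their policy posts uniformly random prices, passes the outcomes to an offline regression oracle, and then learns $F$ by layered confidence bounds. If the oracle has sup-norm error $\sqrt{\rho/n}$ on $n$ samples, the regret is $\tilde O(\rho^{1/3}T^{2/3})$. The exponent of $T$ is optimal for a fixed class. They left open the correct dependence on the complexity of the class, and gave a heuristic argument that the cube root is necessary.

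This dependence matters whenever model size grows with the amount of data. It also raises a more basic question: does a seller lose anything by accessing the valuation class only through regression? For realizable contextual bandits with finitely many actions, nothing is lost (Foster and Rakhlin 2020; Simchi-Levi and Xu 2022). We show that pricing is different, and we determine the optimal regret up to logarithmic factors.

### 1.1 Contributions

Let the class $\mathcal V$ satisfy $\ln|\mathcal V|\le H$. Let the oracle solve weighted least squares over $\mathcal V$ with labels in $[-\Lambda,\Lambda]$, where $1\le\Lambda\le\infty$. Our main result, Corollary 1, is that the minimax regret of oracle-based policies is, up to logarithmic factors,
$$\mathfrak R=T^{2/3}+H^{2/5}T^{3/5}+(H/\Lambda)^{1/3}T^{2/3}.\tag{1}$$

**An improved algorithm under weaker assumptions.** Theorem 1 attains (1) in polynomial time with $\tilde O(\min\{\Lambda,T^{1/6}\})$ oracle calls. With unrestricted labels, the complexity of the class does not affect the rate until $H$ reaches $T^{1/6}$. The policy replaces most uniform exploration by learning from nearly optimal prices.

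**A lower bound for every reduction.** Theorem 2 allows arbitrary weights, synthetic labels, unseen contexts, and exponentially many adaptive calls. It also covers every convex loss with bounded condition number. On the same instances, a seller who can enumerate the class achieves $\tilde O(\sqrt{HT})$ (Proposition 1). For $H=\sqrt T$, the earlier rate is $T^{5/6}$, the optimal oracle rate is $T^{4/5}$, and enumeration gives $T^{3/4}$ on these instances.

**The role of the label range.** If labels have constant magnitude, as purchase indicators do, then $H^{1/3}T^{2/3}$ is optimal and one call suffices. Further calls help only when the labels may lie far outside the range of valuations.

*Table 1: Regret under unknown noise, omitting logarithmic factors.*

| Method | Regret | Access to the class and additional assumptions |
|---|---|---|
| Tullii et al. (2024) | $(dT)^{2/3}$ | Linear class of dimension $d$ |
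| Gong et al. (2024) | $\rho^{1/3}T^{2/3}$ | Sup-norm oracle |
| Fan et al. (2026) | $T^{3/5}+\sqrt{\rho T}$ | Sup-norm oracle, twice-smooth $F$, strongly unimodal revenue |
| This paper (tight) | $H^{1/3}T^{2/3}$ | Least squares, bounded labels |
| This paper (tight) | $T^{2/3}+H^{2/5}T^{3/5}$ | Least squares, real labels |

### 1.2 Related Work

**Dynamic pricing.** The $T^{2/3}$ barrier goes back to Kleinberg and Leighton (2003); Xu and Wang (2022) give a Lipschitz version. Javanmard and Nazerzadeh (2019) treat linear valuations with known noise. Unknown noise is studied by Luo et al. (2022), Fan et al. (2024) and Tullii et al. (2024). Recent work on linear valuations allows discontinuous demand (Xu and Wang 2026), exploits higher smoothness (Gong et al. 2026), or reuses exploitation data under feature diversity (Chai et al. 2026). Fan et al. (2026) separate the costs of learning $v^*$ and $F$ under strong unimodality, where estimation error enters quadratically. Their extension to general classes again uses a sup-norm oracle. Our model, our pilot phase, and the use of layers that tolerate an unknown bias follow Gong et al. (2024), whose layers build on Auer (2002).

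**Oracle-efficient learning.** Weighted least-squares oracles are standard in contextual bandits (Foster et al. 2018). Applied to pricing, the general reductions would require regression over pairs $(v,F)$, which is a different optimization problem. Limits of oracles are known for adversarial online learning (Hazan and Koren 2016), ridge bandits (Rajaraman et al. 2024), and reinforcement learning (Golowich et al. 2024). Our lower bound concerns exact empirical risk minimization in a realizable problem with i.i.d. contexts.

Our regression step combines conditional gradients (Frank and Wolfe 1956), gradients taken at running averages (Cutkosky 2019), and random playout (Rakhlin et al. 2012). Playout from past contexts appears in Wu et al. (2024); see Okoroafor et al. (2026) and Buzaglo and Hazan (2026) for later work on that setting. Our comparison lemma uses the softmax smoothing of Chatterjee (2005).

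### 1.3 Notation and organization

We write $\ell=\lceil\log_2T\rceil$, $[M]=\{1,\dots,M\}$ and $Pf=\int f\,dP$. A bar denotes an average over $[M]$, as in $\bar b=M^{-1}\sum_ib_i$. In the upper bounds, $c$ and $C$ are positive constants that depend only on the Lipschitz constant and may change between occurrences. The notation $\tilde O$ also hides powers of $\ell$. The squared Hellinger distance is $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

Section 2 states the model, Section 3 gives the algorithm, and Section 4 presents the regret bounds. Section 5 discusses consequences and scope. The remaining proofs are in the Appendix.

## 2 Problem Formulation

Contexts $x_t\in\mathcal X$ are i.i.d. from an unknown distribution $P$. Customer $t$ has valuation $v^*(x_t)+\epsilon_t$. The noise terms are i.i.d., independent of everything else, and have mean zero and unknown distribution function $F$. Put $S=1-F$. The seller sees $x_t$, posts $p_t\in[0,1]$, and observes $y_t=\mathbb I\{v^*(x_t)+\epsilon_t\ge p_t\}$.

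For a mean valuation $u$, the *gap* of the price offset $z$ is
$$\Gamma(u,z)=\max_{z'}(u+z')S(z')-(u+z)S(z).$$
The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Gamma(v^*(x_t),p_t-v^*(x_t))$.

**Assumption 1 (Realizability).** The function $v^*$ belongs to a class $\mathcal V$ of functions $\mathcal X\to[0,1]$ with $\ln|\mathcal V|\le H$.

**Assumption 2 (Bounded Valuation).** For some $B_\epsilon$, we have $|\epsilon_t|\le B_\epsilon$ and $v^*(x)\in[B_\epsilon,1-B_\epsilon]$.

**Assumption 3 (Lipschitz Continuity).** The function $F$ is $L$-Lipschitz.

**Assumption 4 (Least-Squares Oracle).** Given a finite list $(x_j,Y_j,\omega_j)$ with $|Y_j|\le\Lambda$ and $\omega_j\ge0$, the oracle returns a minimizer of $\sum_j\omega_j(v(x_j)-Y_j)^2$ over $\mathcal V$. Ties are broken by a fixed order that is part of the instance. A returned function can be evaluated at any context.

An *oracle-based policy* knows $T,H,L,\Lambda$ and has no other access to $\mathcal V$.

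For $u,u'\in[0,1]$ and real $z,z'$, the assumptions give
$$|\Gamma(u,z)-\Gamma(u',z')|\le C(|u-u'|+|z-z'|).\tag{2}$$
We sometimes prescribe a price outside $[0,1]$. Posting the nearest endpoint instead gives the same feedback almost surely and no more regret.

## 3 The Algorithm

A uniformly random price gives an unbiased label for $v^*(x)$, but it costs constant regret. Our policy relies on a cheaper source of information: the noise must have mass near every nearly optimal offset.

**Lemma 1.** Let $u\in[0,1]$, $z_0\in[-1,1]$ and $\gamma=\Gamma(u,z_0)$. There is a constant $C_1$ such that $\mathbb P(|\epsilon-z_0|\le W)\ge c\min\{W,1\}$ for all $W\ge C_1\gamma$. Consequently:

(a) If $\xi$ is Cauchy with scale $h\le1$ and $\phi(t)=\mathbb E\,S(z_0+t+\xi)$, then for $|t|\le2$,
$$\frac{ch}{h+\gamma+|t|}\le-\phi'(t)\le L.$$

(b) If $W\ge\max\{C_1\gamma,|e|\}$, then
$$\int_{|z-z_0|\le2W}|S(z+e)-S(z)|\,dz\ge c|e|\min\{W,1\}.$$

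**Overview of Algorithm Design.** After a short pilot, the policy runs in episodes. An episode starts with an estimate $g$ of $v^*$ whose expected $L^1(P)$ error is at most $h$, and it halves this error in three phases.

1. The **search phase** groups contexts into cells and finds a nearly optimal offset for each cell.
2. The **regression phase** prices near these offsets and learns $v^*$ up to one additive constant per cell.
3. The **alignment phase** estimates these constants.

Let $\eta$ be the largest power of two not exceeding $\min\{1/2,\mathfrak R/T\}$. For a small constant $c_\star$ and a large constant $C_\star$, set
$$\zeta=c_\star\ell^{-3},\qquad K=\max\big\{1,\lfloor\min\{\Lambda/C_\star,\eta^{-1/2}\}\rfloor\big\},\qquad n_0=\Big\lceil\frac{H\ell}{K\zeta^2\eta^2}\Big\rceil.$$

> **Algorithm 1: Pricing with a Least-Squares Oracle**
> 1. Post $n_0$ uniform prices on $[0,1]$. Call the oracle on $(x_t,y_t,1)$ to obtain the pilot $v_0$.
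> 2. If $K=1$, set $g=v_0$. Otherwise start from $g\equiv1/2$. For $h=1/2,1/4,\dots,2\eta$, form cells and run Algorithms 2, 3 and 4 to update $g$.
> 3. Form cells with $h=\eta$ and run Algorithm 2. Post the resulting default prices from then on.
>
> The policy stops after round $T$, whichever step it has reached.

### 3.1 Cells and Requests

Append an independent uniform variable to each context, and order contexts by $g(x)$, using this variable to break ties. Let $M=1/h$. Observe $M\lceil C\ell\rceil$ contexts at arbitrary prices, and cut the order into $M$ cells at the empirical quantiles. By Chernoff's bound, with high probability every cell $i$ has mass $P(i)\in[1/(2M),2/M]$.

Let $u_i$ be the value of $g$ at the $i$-th cut, with $u_M=1$. Let $P_i$ be the conditional context distribution in cell $i$, and put $b_i=P_i|v^*-u_i|$. The widths of the cells, measured by $g$, sum to at most one. Hence
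$$\bar b\le2P|g-v^*|+4h.\tag{3}$$

A *request* asks that a specified pricing rule be applied to one customer in a specified cell. A list with at most $n\ge C\ell$ requests per cell is served during $4Mn$ rounds, which suffice with high probability. Customers not needed for a request receive the *default price* $u_i+z_i$, where $z_i$ is the cell's current offset.

### 3.2 Layered Offset Search

Let $\mathcal Z=h\mathbb Z\cap[-1,1]$. The *pivot* of a nonempty interval in $[M]$ is its unique element divisible by the highest power of two.

> **Algorithm 2: Search**
>
> Set $\hat S_1\equiv0$ on $\mathcal Z$. For $\delta=1,1/2,\dots,h$:
> 1. Let $z_i$ maximize $\hat R_i(z)=(u_i+z)\hat S_\delta(z)$ over $\mathcal Z$. If $\delta=h$, return $(z_i)$.
> 2. Call $z$ *active* for $i$ if $\hat R_i(z_i)-\hat R_i(z)\le8\delta$. Let $A_z$ be the set of such cells. Let $N_j$ count the offsets $z$ for which $A_z$ has pivot $j$.
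> 3. If $A_z$ has pivot $j$, request $\lceil C\ell/(h\delta N_j)\rceil$ customers at price $u_i+z$ in every cell $i\in A_z$.
> 4. Let $\hat S_{\delta/2}(z)$ be the pooled sale frequency, projected onto $[\hat S_\delta(z)-\delta,\hat S_\delta(z)+\delta]$. If $A_z$ is empty, keep the old value.

Each $A_z$ is an interval because the estimated gap is convex in $u_i$. Sampling evenly over an interval limits the influence of a badly estimated cell. This is what lets an $L^1$ bound replace a sup-norm bound.

### 3.3 Regression at Nearly Optimal Prices

Let $m=\lceil H\ell/(\zeta h)^2\rceil$ and $n_1=\lceil Km/M+\ell/(\zeta h)^2\rceil$. Collect $n_1$ reference contexts in each cell at the default price. Let $\hat P_i$ be their empirical distribution, and put $\hat P=M^{-1}\sum_i\hat P_i$. For $f:\mathcal X\to[0,1]$ and $x$ in cell $i$, define
$$w_f(x)=u_i+f(x)-\hat P_if.$$
Write $s=v-v_0$ for $v\in\mathcal V$. Let $\lambda_k=(4L+3)/k$, and let $A$ be a large constant.

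> **Algorithm 3: Regression**
>
> Set $f_0=v_0$. For $k=1,\dots,K$:
> 1. For $m$ rounds, given $x$ in cell $i$, post $w_{f_{k-1}}(x)+z_i+\xi$, where $\xi$ is Cauchy with scale $h$. Observe $y$, draw $x'\sim\hat P_i$, and record the score
> $$X(v)=y\,(s(x)-s(x'))-\lambda_k\,(s(x)^2+s(x')^2).$$
> Let $\theta_k$ be the sum of all scores recorded in this episode.
> 2. Let $Z_k$ be a sum of $(K-k)m$ fresh copies of $Y(v)=A\sigma s(x'')-s(x'')^2/K$, where $x''\sim\hat P$ and $\sigma$ is a uniform sign.
> 3. Compute $v_k\in\arg\max_{v\in\mathcal V}(\theta_k+Z_k)(v)$, and set $f_k=(1-1/k)f_{k-1}+v_k/k$.
>
> Return $w=w_{f_K}$.

Completing the squares shows that Step 3 is one oracle call, with labels of magnitude at most $(2+A)K$. We take $C_\star=2+A$, so the call is allowed when $K\ge2$.

### 3.4 Alignment Across Cells

It remains to estimate $\mu_i=P_i(w-v^*)$. Label the cells, in order, by binary strings of length $\log_2M$, and draw a uniform root cell $i_0$. For every $k\ge1$, each dyadic block of $2^k$ cells receives one *link* $(i,j)$. Here $i$ is the cell of the block whose last $k$ bits agree with those of $i_0$, and $j$ is obtained from $i$ by flipping its $k$-th last bit. The links form a tree. The path from any cell to the root uses only links of blocks containing that cell.

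Choose a grid in $[-4,4]$ of size $O(\ell/\zeta)$ that contains $0$ and $\pm4$. We require that rounding any $t\in[-4,4]$ toward zero onto the grid moves it by at most $\zeta(h+|t|)/(2L)$.

> **Algorithm 4: Alignment**
> 1. For each link $(i,j)$, each $o\in\{i,j\}$ and each grid point $t$, request $\lceil C\ell/(\zeta(h+|t|))^2\rceil$ customers in cell $o$ at price $w(x)+z_i+t$. Let $\hat D_o(t)$ be the sale frequency for this link, extended to $\mathbb R$ by rounding toward zero.
> 2. Estimate $\mu_j-\mu_i$ by a minimizer over $\Delta\in\zeta h\mathbb Z\cap[-4,4]$ of
> $$\Omega(\Delta)=\sup_t\big\{|\hat D_i(t+\Delta)-\hat D_j(t)|-2\zeta(|t|+|\Delta|)\big\}.$$
> 3. Request $\lceil C\ell/(\zeta h)^2\rceil$ uniform prices in cell $i_0$, and let $\hat\mu_{i_0}$ be the average of $w(x)-y$. Obtain the other $\hat\mu_i$ by summing along the tree.
>
> Return $g=w-\hat\mu_i$ on cell $i$, projected onto $[0,1]$.

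## 4 Regret Analysis

### 4.1 Upper Bounds

The next three lemmas concern an episode with $h\ge\eta$ whose input satisfies $\mathbb E\,P|g-v^*|\le h$. Put $\gamma_i=\Gamma(u_i,z_i)$ for the offsets returned by the search, and $d_i=P_i|w-v^*-\mu_i|$.

**Lemma 2 (Search).** We have $\mathbb E\bar b\le6h$ and $\mathbb E\bar\gamma\le C\ell^2h$. Forming the cells and running Algorithm 2 incurs expected regret $\tilde O(h^{-2})$.

By (2), a round at the default price then has expected regret $\tilde O(h)$.

**Lemma 3 (Regression).** We have $\mathbb E\bar d\le C\zeta\ell^2h$ and $\mathbb E\overline{|\mu|}\le Ch$. The regression phase incurs expected regret $\tilde O(KH/h+h^{-2})$.

**Lemma 4 (Alignment).** The output of Algorithm 4 satisfies $\mathbb E\,P|g-v^*|\le C\zeta\ell^3h$. The phase incurs expected regret $\tilde O(h^{-2})$.

**Theorem 1.** Under Assumptions 1–4, Algorithm 1 runs in polynomial time, makes $O(\min\{\Lambda,T^{1/6}\}\log T)$ oracle calls, and satisfies
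$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\big(T^{2/3}+H^{2/5}T^{3/5}+(H/\Lambda)^{1/3}T^{2/3}\big).$$

*Proof.* The constant in Lemma 4 does not depend on $c_\star$. For small $c_\star$, each episode therefore halves the error bound, and the last step starts with $\mathbb E\,P|g-v^*|\le\eta$. For $K=1$ the same conclusion follows from the pilot bound (4) in the Appendix. Summing over the phases gives
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\Big(\frac{H}{K\eta^2}+\frac{KH}{\eta}+\frac1{\eta^2}+\eta T\Big).$$
We have $K\le\eta^{-1/2}$ and $1/K\le C/\Lambda+2\eta^{1/2}$, so the first two terms are $O(H/(\Lambda\eta^2)+H\eta^{-3/2})$. We may assume $H\le T$. Then $\mathfrak R/6\le\eta T\le\mathfrak R$, and every term is $O(\mathfrak R)$. There are at most $1+K\ell$ calls. ∎

### 4.2 Lower Bounds

The lower bound holds for a stronger oracle. Fix $\kappa\ge1$. A twice differentiable loss $\varphi:[0,1]\to\mathbb R$ is *admissible* if, for some $\omega\ge0$,
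$$\omega\le\varphi''\le\kappa\omega\qquad\text{and}\qquad|\varphi'|\le2\Lambda\omega.$$
The second condition is omitted when $\Lambda=\infty$. A *$\kappa$-conditioned oracle* minimizes $\sum_j\varphi_j(v(x_j))$ over $\mathcal V$ for any finite list of contexts and admissible losses. Assumption 4 is covered by $\kappa=1$.

**Theorem 2.** There are an $8$-Lipschitz noise distribution $F$ and constants $c,C>0$, depending only on $\kappa$, with the following property. Let $T\ge2$, $C\ln^2T\le H\le T$ and $H'=cH/\ln T$. Consider any randomized policy that accesses $\mathcal V$ only through at most $e^{H'}$ calls to a $\kappa$-conditioned oracle. On some instance with noise distribution $F$ that satisfies Assumptions 1–3,
$$\mathbb E\,\mathrm{Reg}(T)\ge c\big((H')^{2/5}T^{3/5}+(H'/\Lambda)^{1/3}T^{2/3}\big).$$
This holds even if the policy knows $F$ and $P$.

When $F$ is unknown, the classical bound $\Omega(T^{2/3})$ also applies; Appendix B.4 verifies it under our assumptions. Together with Theorem 1, this gives the main result.

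**Corollary 1.** Fix $L\ge8$, and let $C\ln^2T\le H\le T$ and $1\le\Lambda\le\infty$. For every budget of oracle calls between $T$ and $\exp(cH/\ln T)$, the minimax expected regret of oracle-based policies is $\tilde\Theta(\mathfrak R)$.

#### 4.2.1 Sketch of Construction

At most contexts, $v^*$ differs from a constant by a random sign times $\eta$. A seller who does not learn the signs has regret of order $\eta T$. A random fraction $q$ of the contexts are *outliers*, with much higher valuations. Demand is flat just below the optimal price, so nearly optimal prices reveal almost nothing about outliers. A regret budget $\eta T$ buys only about $q\eta T$ units of information about them.

When $q\gg\eta^2$, the outliers dominate the squared loss. We fill the class with *decoys* that are independent of $v^*$ and have smaller, more frequent outliers. One observation moves the posterior mean of $v^*(x)$ by about $\eta^2$. A decoy can imitate this shift by placing its own outliers suitably, at an entropy cost of $\eta^4/q$ per round. Hence, if
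$$q\eta T\lesssim H\qquad\text{and}\qquad\eta^4T/q\lesssim H,$$
then some decoy fits each query at least as well as $v^*$, with overwhelming probability. These conditions allow $\eta\asymp(H/T)^{2/5}$.

With bounded labels, the smaller second moment of the decoys already compensates for the shift once $q\gtrsim\Lambda\eta^2$. This allows $\eta\asymp(H/(\Lambda T))^{1/3}$.

## 5 Discussions

### 5.1 The Cost of Using an Oracle

The instances of Theorem 2 are statistically easier than its bound suggests.

**Proposition 1.** Under Assumptions 1–3, a seller who knows $F$ and can enumerate $\mathcal V$ can achieve $\mathbb E\,\mathrm{Reg}(T)=\tilde O(\sqrt{HT})$.

On those instances, restricting access to least squares therefore costs a factor $\tilde\Omega((T/H)^{1/10})$. With bounded labels it costs a factor $\tilde\Omega((T/H)^{1/6})$.

### 5.2 Infinite Classes and Linear Valuation Models

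The proof of Theorem 1 uses finiteness only to control maxima over $\mathcal V$ or $\mathcal V^2$ of sums with $\tilde O(T)$ terms. Each term is $C$-Lipschitz in the sup norm. The theorem therefore also holds when $H$ bounds the logarithm of the sup-norm covering number at scale $T^{-3}$.

For bounded linear models in dimension $d$, this gives $\tilde O(T^{2/3}+d^{2/5}T^{3/5})$ with no eigenvalue condition. In particular, the lower bound $d^{1/3}T^{2/3}$ suggested by Gong et al. (2024) does not hold. Their heuristic treats $d$ subproblems as independent, although the subproblems share $F$.

### 5.3 Scope of the Results

Theorem 2 concerns reductions that work for every class. It does not constrain methods that exploit the structure of a particular class, such as linearity. It also does not cover the absolute loss, whose curvature is unbounded. The hard noise density has jumps, so the theorem is consistent with the faster rates known for smooth noise. Our policy uses $T$ and upper bounds on $H$ and $L$, and we have not optimized its logarithmic factors.

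## 6 Conclusion

We determined the minimax regret of contextual pricing when the valuation class is accessed through least squares. The optimal rate improves on explore-then-UCB methods, yet it can be polynomially worse than what the data permit. Two questions remain open here: whether (1) persists for discontinuous $F$, and how many oracle calls are needed to attain it.

## References

Agarwal, A., M. Dudík, S. Kale, J. Langford, R. Schapire (2012). Contextual bandit learning with predictable rewards. *AISTATS*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.

Buzaglo, G., E. Hazan (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.

Chai, J., Y. Duan, J. Fan, K. Wang (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

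Cutkosky, A. (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.

Fan, J., Y. Guo, M. Yu (2024). Policy optimization using semiparametric models for dynamic pricing. *JASA*.

Fan, Y., Y. Han, J. Lv, X. Xu, Z. Zhou (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

Foster, D., A. Agarwal, M. Dudík, H. Luo, R. Schapire (2018). Practical contextual bandits with regression oracles. *ICML*.

Foster, D., A. Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Frank, M., P. Wolfe (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*.

Golowich, N., A. Moitra, D. Rohatgi (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*.

Gong, X., W. You, J. Zhang (2024). Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184.

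Gong, X., Z. Zhang, Z. Miao, J. Zhang (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Haussler, D., E. Welzl (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*.

Hazan, E., T. Koren (2016). The computational power of optimization in online learning. *STOC*.

Javanmard, A., H. Nazerzadeh (2019). Dynamic pricing in high-dimensions. *JMLR*.

Kleinberg, R., T. Leighton (2003). The value of knowing a demand curve. *FOCS*.

Luo, Y., W. W. Sun, Y. Liu (2022). Contextual dynamic pricing with unknown noise: Explore-then-UCB strategy and improved regrets. *NeurIPS*.

Okoroafor, P., R. Kleinberg, M. P. Kim (2026). Oracle-efficient hybrid learning with constrained adversaries. arXiv:2603.04546.

Rajaraman, N., Y. Han, J. Jiao, K. Ramchandran (2024). Statistical complexity and optimal algorithms for non-linear ridge bandits. *Annals of Statistics*.

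Rakhlin, A., O. Shamir, K. Sridharan (2012). Relax and randomize: From value to algorithms. *NeurIPS*.

Simchi-Levi, D., Y. Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.

Tullii, M., S. Gaucher, N. Merlis, V. Perchet (2024). Improved algorithms for contextual dynamic pricing. *NeurIPS*.

Wu, C., J. Sima, W. Szpankowski (2024). Oracle-efficient hybrid online learning with unknown distribution. *COLT*.

Xu, J., Y.-X. Wang (2022). Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*.

Xu, J., Y.-X. Wang (2026). Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.

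# Appendix

## A Proofs for the Upper Bounds

We may assume that $\ell\le H\le T$ and that $T$ exceeds a constant depending on $L$. We analyze the complete schedule, since stopping at round $T$ only reduces regret. All high-probability events below hold together with probability at least $1-T^{-3}$, so failures add $O(1)$ to the expected regret. Quantities computed after a failure are set to zero inside expectations.

Under uniform prices, $\mathbb E[y\mid x]=v^*(x)$. Least squares over a finite realizable class with bounded labels has expected squared error $O(H/n_0)$, by Bernstein's inequality and a union bound (see, e.g., Agarwal et al. 2012). Thus $r^2=P(v^*-v_0)^2$ satisfies
$$\mathbb E\,r^2\le CH/n_0\le CK\zeta^2\eta^2/\ell.\tag{4}$$

### A.1 Proof of Lemma 1

The noise density is at most $L$, so $\mathbb E|\epsilon|\ge1/(4L)$. Since the mean is zero, $\mathbb E\epsilon_+\ge1/(8L)$. Also $\mathbb E\epsilon_+\le z+S(z)$ for $z\ge0$. Taking $z=1/(16L)$ shows that the optimal revenue is at least $c_0=(16L)^{-2}$ for every $u\ge0$.

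Let $C_1=16/c_0$. The claim is trivial for $W\ge2$. Otherwise put $W'=W/2$, so that $\gamma\le c_0W'/8$. Then $(u+z_0)S(z_0)\ge c_0/2$, and hence $S(z_0)\ge c_0/4$. Comparing the offsets $z_0$ and $z_0+W'$ gives
$$(u+z_0+W')\big(S(z_0)-S(z_0+W')\big)\ge W'S(z_0)-\gamma\ge c_0W'/8.$$
The first factor lies in $(0,3]$, which proves the mass bound.

For (a), $-\phi'(t)$ is the density of $\epsilon-\xi$ at $z_0+t$, so it is at most $L$. Take $W=h+|t|+C_1\gamma\le C$. When $|\epsilon-z_0|\le W$, the Cauchy density at $\epsilon-z_0-t$ is at least $h/(5\pi W^2)$. Hence $-\phi'(t)\ge ch/W$.

For (b), each value of $\epsilon$ with $|\epsilon-z_0|\le W$ lies between $z$ and $z+e$ for a set of $z$ of length $|e|$. This set is inside the range of integration. Apply Fubini's theorem. ∎

### A.2 Proof of Lemma 2

The bound on $\mathbb E\bar b$ follows from (3).

*Sampling error.* Suppose $A_z$ has pivot $j$ in layer $\delta$. By Hoeffding's inequality, the pooled frequency is within
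$$\sqrt{h\delta N_j/|A_z|}\le\delta/2+hN_j/|A_z|$$
of its mean, with high probability. This mean is within $L|A_z|^{-1}\sum_{i'\in A_z}b_{i'}$ of $S(z)$. Let $N_j^{\rm tot}$ be the sum of $N_j$ over all layers, and define
$$\beta_i=\sum_{j=1}^M\frac{Lb_j+hN_j^{\rm tot}}{|i-j|+1}.$$
Since $|A_z|\ge|i-j|+1$ for all $i,j\in A_z$, the frequency is within $\delta/2+\beta_i$ of $S(z)$ for every $i\in A_z$. Moreover, $\sum_jN_j^{\rm tot}\le3M\ell$, so $\bar\beta\le C\ell(\bar b+h\ell)$.

*Nested active sets.* We use the definition of an active offset in the last layer as well. Passing from layer $\delta$ to layer $\delta/2$ changes each estimated gap by at most $4\delta$. An offset active for $i$ in layer $\delta/2$ was therefore active for $i$ in layer $\delta$. We claim that
$$|\hat S_\delta(z)-S(z)|\le\delta+\beta_i\tag{5}$$
if $\delta=1$, or if $z$ was active for $i$ in layer $2\delta$. The case $\delta=1$ is clear. For the induction step, (5) says that the projection interval contains a point within $\beta_i$ of $S(z)$. The projected frequency lies between this point and the raw frequency. Its error is thus at most $\delta/2+\beta_i$.

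*Gaps of active offsets.* Let $z^*$ maximize $R_i(z)=(u_i+z)S(z)$ over $\mathcal Z$, so that $\Gamma(u_i,z^*)\le Ch$. Let $z$ be active for $i$ in layer $\delta$. If $z^*$ is also active, then (5) gives $R_i(z^*)-R_i(z)\le12\delta+4\beta_i$.

Otherwise let $\delta'\ge\delta$ be the first layer in which $z^*$ is inactive. In that layer, (5) applies to $z^*$, to $z$, and to the empirical maximizer. The estimated gap of $z^*$ exceeds $8\delta'$ and is at most $4(\delta'+\beta_i)$, so $\delta'<\beta_i$. Hence $R_i(z^*)-R_i(z)\le12\delta'+4\beta_i\le16\beta_i$.

In both cases $\Gamma(u_i,z)\le C(\delta+\beta_i)$. Taking $\delta=h$ gives the bound on $\mathbb E\bar\gamma$.

*Regret.* Suppose an interval containing $i$ has a pivot exactly divisible by $2^k$. That pivot is the nearest multiple of $2^k$ on one side of $i$. Each cell therefore serves $O(\ell)$ pivots and receives $O(\ell^2/(h\delta))$ requests. Layer $\delta$ lasts $O(\ell^2/(h^2\delta))$ rounds, each with expected regret at most $C\,\mathbb E(\delta+\bar\beta+\bar b)=\tilde O(\delta)$. Forming the cells costs only $\tilde O(1/h)$. ∎

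### A.3 Proof of Lemma 3

**Lemma 5 (Comparison).** Let $X,Y$ be random vectors in $\mathbb R^{\mathcal V}$ with equal means, each within $D$ of its mean in the sup norm. Suppose that for some $\Delta\ge0$ and all $v,v'$,
$$2\operatorname{Var}(X(v)-X(v'))\le\operatorname{Var}(Y(v)-Y(v'))+\Delta.$$
Then, for independent copies and any $\theta\in\mathbb R^{\mathcal V}$,
$$\mathbb E\max\Big(\theta+\sum_{j\le m}X_j\Big)\le\mathbb E\max\Big(\theta+\sum_{j\le m}Y_j\Big)+12DH+m\Delta/D.$$

*Proof.* Let $\beta=1/(12D)$ and $G(\theta)=\beta^{-1}\ln\sum_v\exp(\beta\theta(v))$. Then $\max\theta\le G(\theta)\le\max\theta+12DH$. The second derivative of $G$ in direction $x$ is
$$\frac\beta2\sum_{v,v'}\pi(v)\pi(v')(x(v)-x(v'))^2,\qquad\pi(v)\propto\exp(\beta\theta(v)).$$
Moving $\theta$ by at most $D$ changes each product $\pi(v)\pi(v')$ by a factor between $\exp(-1/3)$ and $\exp(1/3)$. Expand $G$ to second order around $\theta+\mathbb EX$. Since $\exp(2/3)<2$, we get $\mathbb EG(\theta+X)\le\mathbb EG(\theta+Y)+\beta\Delta/4$ for every $\theta$. Now replace the summands one at a time. ∎

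*Step 1: a convex loss.* Let $a_i=u_i-P_iv^*$, so that $|a_i|\le b_i$. Put $\phi_i(t)=\mathbb E\,S(z_i+t+\xi)$ and $\tau_i=\phi_i(a_i)$. Define
$$\Phi_i(t)=\int_{a_i}^t(\tau_i-\phi_i(t'))\,dt',\qquad\mathcal L(f)=\sum_iP(i)\,P_i\Phi_i(w_f-v^*).$$
The loss $\mathcal L$ is convex and nonnegative. With $(x,x')$ distributed as in Algorithm 3, set
$$N(s)=\mathbb E[s(x)^2+s(x')^2],\qquad B(s)=\sum_iP(i)\tau_i(P_i-\hat P_i)s.$$
Note that $Ps^2\le N(s)$ and $\hat Ps^2\le2N(s)$. If $y$ is the outcome at price $w_f(x)+z_i+\xi$, the directional derivative of $\mathcal L$ is
$$\mathcal L'(f)[s]=B(s)-\mathbb E[y(s(x)-s(x'))].$$
Because $\Phi_i''\le L$,
$$\mathcal L(f+s)\le\mathcal L(f)+\mathcal L'(f)[s]+L\,N(s).\tag{6}$$

*Step 2: the reference sample.* Let $n=Mn_1\ge Km$. The quantity $B(s)$ is a sum of independent centered terms of size $O(1/n)$, with total variance at most $2Ps^2/n$. By Bernstein's inequality and a union bound, with high probability every difference $s=v-v'$ of members of $\mathcal V$ satisfies
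$$Ps^2\le C\Big(\hat Ps^2+\frac Hn\Big),\qquad\hat Ps^2\le C\Big(Ps^2+\frac Hn\Big),\qquad|B(s)|\le\frac{Ps^2}K+\frac{CH}m.\tag{7}$$
Hoeffding's inequality gives $|(P_i-\hat P_i)v^*|\le C\zeta h$ for all $i$. Since $w_{v^*}-v^*=a_i+(P_i-\hat P_i)v^*$, it follows that $\mathcal L(v^*)\le C\zeta^2h^2$. In Steps 3 and 4 we condition on everything observed before the first batch.

*Step 3: the playout.* The mean score in batch $k$, given the past, is
$$\bar X_k(v)=-\mathcal L'(f_{k-1})[s]+B(s)-\lambda_kN(s).$$
The vectors $X-\bar X_k-\hat Ps^2/K$ and $Y$ have equal means and are bounded by a constant. By (7),
$$\operatorname{Var}(X(v)-X(v'))\le C\hat P(v-v')^2+CH/n,$$
where $C$ does not depend on $A$. The random sign gives $\operatorname{Var}(Y(v)-Y(v'))\ge A^2\hat P(v-v')^2$. For large $A$, Lemma 5 therefore applies with $\Delta=CH/n$.

Let $\Psi_k=\mathbb E\max(\theta_k+Z_k)$, where $\theta_0=0$ and $Z_0$ has $Km$ terms. Put $D_k(v)=m(\bar X_k(v)+\hat Ps^2/K)$. Since $v_k$ is the maximizer,
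$$\Psi_k-\mathbb ED_k(v_k)\le\mathbb E\max(\theta_k-D_k+Z_k)\le\Psi_{k-1}+CH.$$
The last step applies Lemma 5 given the past and $Z_k$. It replaces batch $k$ by $m$ fresh playout terms, which yields the distribution of $\theta_{k-1}+Z_{k-1}$.

We have $\mathbb E\exp(\beta Y(v))\le1$ for $\beta=2/(A^2K)$, so $\Psi_0\le A^2KH/2$. With $s_*=v^*-v_0$, we also have
$$\Psi_k\ge m\sum_{j\le k}\mathbb E\bar X_j(v^*)-m\hat Ps_*^2.$$
Write $N_j=N(v_j-v_0)$. Combining these bounds with (7) and $\lambda_j-3/K\ge4L/j$ gives, for every $k\le K$,
$$\sum_{j\le k}\mathbb E\Big[\mathcal L'(f_{j-1})[v_j-v^*]+\frac{4L}jN_j\Big]\le C\Big(\ell N(s_*)+\frac{KH}m\Big).\tag{8}$$

*Step 4: averaging.* By (6) and convexity,
$$j\mathcal L(f_j)-(j-1)\mathcal L(f_{j-1})-\mathcal L(v^*)\le\mathcal L'(f_{j-1})[v_j-v^*]+\frac LjN(v_j-f_{j-1}).$$
Here $N(v_j-f_{j-1})\le2N_j+\frac2{j-1}\sum_{j'<j}N_{j'}$, with the second term absent for $j=1$. The last terms therefore sum to at most $4L\sum_{j\le k}N_j/j$. By (7), $N(s_*)\le C(r^2+H/n)$. Summing over $j$, applying (8), and removing the conditioning with (4), we obtain
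$$\mathbb E\mathcal L(f_k)\le C\zeta^2h^2K/k.\tag{9}$$

*Step 5: from loss to error.* Let $e_k=w_{f_k}-v^*-a_i$ on cell $i$, and let $\rho_i=h+\gamma_i+b_i$. Since $|w_f-v^*|\le2$, Lemma 1(a) gives
$$\Phi_i(a_i+e_k)\ge\frac{ch\,e_k^2}{\rho_i+|e_k|}.$$
For all real $e$ and $\rho>0$, we have $|e|\le\zeta\rho+2e^2/(\zeta(\rho+|e|))$. With Lemma 2 and (9), this yields
$$\mathbb E\,P|e_k|\le C\zeta h(\ell^2+K/k).\tag{10}$$
The error bounds in the lemma follow from $d_i\le2P_i|e_K|$ and $|\mu_i|\le b_i+P_i|e_K|$.

For the initial iterate, $P|w_{v_0}-w_{v^*}|\le\sqrt{2N(s_*)}$, so $\mathbb E\,P|e_0|\le C\sqrt K\,h$. Also $\mathbb E\min\{1,|\xi|\}\le Ch\ell$. By (2), batch $k+1$ has expected regret at most $Cm(\ell^2h+\mathbb E\,P|e_k|)$. By (10), the total is $\tilde O(Kmh)=\tilde O(KH/h)$. The reference sample takes $\tilde O(Km+h^{-3})$ rounds at the default price, which adds $\tilde O(KH/h+h^{-2})$. ∎

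### A.4 Proof of Lemma 4

*One link.* Fix a link $(i,j)$. Since $|w-v^*+z_i|\le3$, demand is constant for $t\ge4$ and for $t\le-4$. By Hoeffding's inequality and the choice of grid, with high probability
$$|\hat D_o(t)-S(z_i+t+\mu_o)|\le\zeta(h+|t|)+Ld_o\qquad(t\in\mathbb R,\ o\in\{i,j\}).\tag{11}$$
Let $\hat\Delta$ be the estimate and $e=\hat\Delta-(\mu_j-\mu_i)$. Evaluating $\Omega$ at the candidate nearest to $\mu_j-\mu_i$ shows that $\Omega(\hat\Delta)\le C(\zeta h+d_i+d_j)$. Using (11) again, with $z=z_i+t+\mu_j$, we get for all $z$
$$|S(z+e)-S(z)|\le C(\zeta h+d_i+d_j)+4\zeta\big(|z-z_i|+|\mu_j|+|\hat\Delta|\big).$$
Put $W=h+|e|+C_1\gamma_i\le C$, and average this inequality over $|z-z_i|\le2W$. By Lemma 1(b), the average of the left side is at least $c|e|$. Since $\zeta$ is small, the term $C\zeta|e|$ on the right can be absorbed. Thus
$$|e|\le C\big(d_i+d_j+\zeta(h+\gamma_i+|\mu_i|+|\mu_j|)\big).\tag{12}$$

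*The tree.* The root estimate has error at most $\zeta h$ with high probability. Because $i_0$ is uniform, each endpoint of a link is uniform in its block. Sum (12) along the paths, and average over the cells and over $i_0$. Lemmas 2 and 3 give
$$\mathbb E\,\overline{|\hat\mu-\mu|}\le C\ell\,\mathbb E\big[\bar d+\zeta(h+\bar\gamma+\overline{|\mu|})\big]\le C\zeta\ell^3h.$$
The output satisfies $P|g-v^*|\le2\bar d+2\overline{|\hat\mu-\mu|}$, which proves the error bound.

*Regret.* Each cell belongs to at most $\ell$ links and receives $\tilde O(h^{-2})$ requests. The phase lasts $\tilde O(h^{-3})$ rounds, so default prices cost $\tilde O(h^{-2})$. The root requests cost the same. By (2), a link request in cell $o$ at grid point $t$ costs at most
$$C\big(\gamma_i+b_o+d_o+|\mu_o|+|u_i-u_j|+|t|\big).$$
The first four terms contribute $\tilde O(h^{-2})\cdot M\cdot\tilde O(h)$ in expectation. Links of one level lie in disjoint blocks, so their values $|u_i-u_j|$ sum to at most one. The term $|t|$ contributes $\tilde O(1/h)$ per link. Each of these totals is $\tilde O(h^{-2})$. ∎

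### A.5 Proof of Proposition 1

Weight each $v\in\mathcal V$ by the square root of its likelihood, as in Zhang (2006). Let $g_t$ be a weighted median of $v(x_t)$, and let $z_t$ be an optimal offset for $g_t$. Post $g_t+z_t+\xi_t$, where $\xi_t$ is Cauchy with scale $h=\sqrt{H/T}$.

Let $W_t$ be the total weight after round $t$, divided by the weight of $v^*$. Then $W_0\le\exp(H)$ and $W_T\ge1$. Given the past, the context and the price, the mean of $W_t/W_{t-1}$ is $1-\frac12\mathbb E_v\mathsf h_t^2(v)$. Here $\mathsf h_t(v)$ is the Hellinger distance between the outcome distributions under $v$ and $v^*$, and $\mathbb E_v$ uses the normalized weights. Jensen's inequality gives $\sum_t\mathbb E\,\mathbb E_v\mathsf h_t^2(v)\le2H$.

For at least half the weight, $g_t$ lies between $v(x_t)$ and $v^*(x_t)$. Put $e_t=g_t-v^*(x_t)$. Since $S$ is monotone and total variation is at most $\mathsf h$,
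$$\sum_t\mathbb E\big(S(z_t+\xi_t+e_t)-S(z_t+\xi_t)\big)^2\le4H.$$
If $|e_t|\ge h$, the Cauchy density is at least $ch/e_t^2$ on $[-2|e_t|,2|e_t|]$. Lemma 1(b) and the Cauchy–Schwarz inequality then bound the conditional mean of the summand below by $ch|e_t|$. Hence $\sum_t\mathbb E|e_t|\le hT+CH/h$. By (2), the regret is at most $C(hT\ell+H/h)$. ∎

## B Proofs for the Lower Bounds

Symbols introduced in this appendix are local to it. Constants depend only on $\kappa$.

### B.1 Construction of Instances

Let $a=1/8$. The noise has density $(2a-|z|)/a^2$ on $a\le|z|\le2a$. It has mean zero, $F$ is $8$-Lipschitz, and
$$S(z)=\begin{cases}1-\frac12(2+z/a)^2,&-2a\le z\le-a,\\[2pt] \frac12,&-a\le z\le a,\\[2pt] \frac12(2-z/a)^2,&a\le z\le2a.\end{cases}$$
Both $\sqrt S$ and $\sqrt{1-S}$ are Lipschitz on $\mathbb R$.

Choose a large constant $C_2$ and then a small constant $c_2$. Set
$$\varepsilon=c_2H'/T,\qquad\eta=\max\big\{\varepsilon^{2/5},(\varepsilon/(C_2\Lambda))^{1/3}\big\},\qquad q=\varepsilon/\eta.$$
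If $\eta=\varepsilon^{2/5}$, put $\chi=\eta^2/q$. Otherwise put $\chi=0$, and note that $q=C_2\Lambda\eta^2$. In both cases,
$$C_2\eta^2\le q\le c_2^{3/5},\qquad\chi\le1,\qquad q\eta+\chi\eta^2\le2\varepsilon.\tag{13}$$

Contexts are uniform on a set $\mathcal X$ of size $n=100T^2$. Let $v^*=3a+f^*$, where the values $f^*(x)$ are independent. Each equals $a$ with probability $q$ and is otherwise uniform on $\{-\eta,\eta\}$. Assumption 2 holds with $B_\epsilon=1/4$. From now on we describe each function $v$ by its deviation $f=v-3a$, and shift the losses accordingly.

For a distribution $\pi$ on $\{-\eta,\eta,a\}$, write $\beta=\pi(a)$ and $\mu=\pi(\eta)-\pi(-\eta)$. Define
$$J_s(\pi)=(\sqrt\beta-\sqrt q)^2+\mu^2\,\mathbb I\{|\mu|>s\}+\chi\mu^2,\qquad\tau=256\eta.$$
The prior has $J_s=0$.

**Lemma 6 (One observation).** Suppose price $p=1/2+t\in[0,1]$ is posted at a new context $x$. Let $\mathrm{reg}(p)$ be its regret averaged over the prior, and let $\pi$ be the posterior of $f^*(x)$. Then, for a constant $c_3>0$,
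$$\mathrm{reg}(p)\ge c_3(|t|+\eta),\qquad\mathbb EJ_\tau(\pi)\le C\big(q\,\mathrm{reg}(p)+\chi\eta^2\big).$$

*Proof.* Let $v=3a\pm\eta$, where $\eta\le a/4$ by (13). Offset $a$ earns $(v+a)/2$.

- On $[-a,a]$, offset $z$ earns $(a-z)/2$ less.
- For $z=a+sa$ with $s\in[0,1]$, revenue is at most $\frac{v+a}2(1+s)(1-s)^2\le\frac{v+a}2(1-s)$. Beyond this range it is zero.
- For $z\le-a$, revenue is at most $v-2a+a\max_{s\in[0,1]}s(1-s^2/2)\le v-1.45a$.

Hence $\Gamma(v,z)\ge\min\{|z-a|/2,\ 0.3a\}$. The posted price has $z-a=t\mp\eta$, and the first claim follows.

Let $l_+,l_-,l_a$ be the likelihoods of an outcome under the three values of $f^*(x)$, and let $l$ be their prior average. Then $\beta=ql_a/l$ and $\mu=(1-q)(l_+-l_-)/(2l)$.

If $|t|\le a/2$, all likelihoods are at least $1/32$ and $l_a=1/2$. Lipschitz continuity gives $|\mu|\le256\eta$ and $|\beta/q-1|\le C(|t|+\eta)$. Thus $J_\tau(\pi)\le Cq(|t|+\eta)+C\chi\eta^2$.

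If $|t|>a/2$, then $\mathrm{reg}(p)\ge c$. In this case $\mathbb E(\sqrt\beta-\sqrt q)^2\le2q$, and
$$\mathbb E\mu^2\le\sum_y\frac{(l_+-l_-)^2}{2(l_++l_-)}\le\sum_y\big(\sqrt{l_+}-\sqrt{l_-}\big)^2\le C\eta^2\le Cq.\qquad∎$$

### B.2 Construction of Decoys

Let $\alpha=1/(8\kappa)$ and $\Sigma=\{-\eta,\eta,\alpha a,a\}$. Let $Q(\beta,\mu)$ put mass $\beta/\alpha$ at $\alpha a$ and masses $(1-\beta/\alpha\pm\mu)/2$ at $\pm\eta$. Its mean is $a\beta+\eta\mu$. Set $\nu_0=Q(q,0)$. For $\beta/\alpha\le1/2$ and $|\mu|\le1/4$, the masses at $\pm\eta$ are at least $1/8$, so
$$\mathsf h^2(Q(\beta,\mu),\nu_0)\le C\big((\sqrt\beta-\sqrt q)^2+\mu^2\big).\tag{14}$$

**Lemma 7 (Domination).** For every distribution $\pi$ on $\{-\eta,\eta,a\}$ there is a distribution $Q$ on $\Sigma$ such that $\mathsf h^2(Q,\nu_0)\le CJ_{2\tau}(\pi)$ and $\mathbb E_Q\varphi\le\mathbb E_\pi\varphi$ for every admissible loss $\varphi$.

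*Proof.* *Case 1: $\beta/\alpha>1/4$ or $|\mu|>1/4$.* Then $J_{2\tau}(\pi)\ge c$, and we take $Q=\pi$.

*Case 2: Case 1 fails, and $\beta<q/2$ or $|\mu|>2\tau$.* Take $Q=Q(\beta,\mu)$. It is obtained from $\pi$ by moving the mass at $a$, together with equal masses from $\pm\eta$, to their barycenter $\alpha a$. Jensen's inequality gives the loss comparison. If $|\mu|>2\tau$, the distance bound follows from (14). Otherwise $\beta<q/2$, so $\mu^2\le Cq\le C(\sqrt\beta-\sqrt q)^2$, and (14) again suffices.

*Case 3: Case 1 fails, $\beta\ge q/2$ and $|\mu|\le2\tau$.* Take $Q=Q(\beta',0)$, with $\beta'=\beta+\eta\mu/a$ if $\chi>0$ and $\beta'=\beta$ if $\chi=0$. For large $C_2$, (13) gives $\beta'\in[\beta/2,2\beta]$. Also $(\sqrt{\beta'}-\sqrt\beta)^2\le C\chi\mu^2$, so (14) gives the distance bound. Next,
$$\kappa\,\mathbb E_Qf^2\le\kappa\eta^2+a^2\beta/4\le a^2\beta/2,\qquad\mathbb E_\pi f^2\ge a^2\beta.$$
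Taylor's theorem therefore yields
$$\mathbb E_Q\varphi-\mathbb E_\pi\varphi\le\varphi'(0)(\mathbb E_Qf-\mathbb E_\pi f)-\omega a^2\beta/4.$$
If $\chi>0$, the two means are equal. If $\chi=0$, the first term is at most $2\Lambda\omega\cdot2\tau\eta=1024\,\omega q/C_2$. In both cases the right side is nonpositive for large $C_2$. ∎

Sums of admissible losses are admissible. Every query therefore has the form $\mathcal L(f)=\sum_{x\in\mathcal X}\varphi_x(f(x))$.

**Lemma 8 (Hiding).** There is a fixed set $\mathcal D\subset\Sigma^{\mathcal X}$ with $|\mathcal D|\le e^H-1$ that has the following property. Let $\pi=\bigotimes_x\pi_x$ be a product distribution on $\{-\eta,\eta,a\}^{\mathcal X}$ with $\sum_xJ_\tau(\pi_x)\le H'$. Then every query $\mathcal L$ satisfies
$$\pi\big(\mathcal L(f)<\min_{\mathcal D}\mathcal L\big)\le e^{-2H'}.$$

*Proof.* *Step 1: choosing $\mathcal D$.* We use the ε-net argument of Haussler and Welzl (1987). Let $\nu=(1-1/n)\nu_0+n^{-1}\mathrm{Unif}(\Sigma)$. Encode each $f\in\Sigma^{\mathcal X}$ by $4n$ indicators. Sublevel sets of queries are halfspaces in this encoding. By Sauer's lemma, there are at most $\exp(Cn^2)$ distinct such subsets of $\Sigma^{\mathcal X}$. By a union bound, some sample of $O(n^2e^{H/2})$ points from $\nu^{\otimes n}$ meets every sublevel set of $\nu^{\otimes n}$-measure at least $e^{-H/2}$. Let $\mathcal D$ be such a sample. Its size is at most $e^H-1$ because $H\ge C\ln^2T$.

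*Step 2: conditioning.* Suppose the claim fails, and let $\tilde\pi$ be $\pi$ conditioned on the displayed event. Then $\mathbb E_{\tilde\pi}\mathcal L<\min_{\mathcal D}\mathcal L$. Since $\pi$ is a product distribution, the marginals of $\tilde\pi$ satisfy
$$\sum_x\mathsf h^2(\tilde\pi_x,\pi_x)\le\sum_x\mathrm{KL}(\tilde\pi_x\|\pi_x)\le\mathrm{KL}(\tilde\pi\|\pi)\le2H'.$$
At each context, $|\sqrt{\tilde\beta}-\sqrt\beta|$ and $|\tilde\mu-\mu|$ are at most $2\mathsf h(\tilde\pi_x,\pi_x)$. If $|\tilde\mu|>2\tau$ and $|\mu|\le\tau$, then $|\tilde\mu|\le2|\tilde\mu-\mu|$. Hence
$$J_{2\tau}(\tilde\pi_x)\le C\big(J_\tau(\pi_x)+\mathsf h^2(\tilde\pi_x,\pi_x)\big).$$
Apply Lemma 7 to each $\tilde\pi_x$. Mix the result, with weight $1/n$, with a point mass at a minimizer of $\varphi_x$ on $\Sigma$, and call the mixture $Q_x$. Mixing does not increase the expected loss, and it moves a distribution by at most $2/n$ in squared Hellinger distance. For $Q=\bigotimes_xQ_x$ we obtain
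$$\mathbb E_Q\mathcal L<\min_{\mathcal D}\mathcal L,\qquad\sum_x\mathsf h^2(Q_x,\nu)\le CH'.\tag{15}$$

*Step 3: a likely sublevel set.* Let $\mathcal A=\{f:\mathcal L(f)\le\mathbb E_Q\mathcal L\}$. Under $Q$, the variables $Z_x=\mathbb E_{Q_x}\varphi_x-\varphi_x(f(x))$ are independent and centered. Each takes its maximum $D_x$ with probability at least $1/n$. Put $Z=\sum_xZ_x$ and $D=\sum_xD_x$. By Jensen's inequality,
$$\mathbb EZ_+\ge\max_x\mathbb E(Z_x)_+\ge D/n^2.$$
Since $Z\le D$, it follows that $Q(\mathcal A)\ge n^{-2}$. This is also true when $D=0$.

*Step 4: change of measure.* Let $b=\ln(4n)$, so that each ratio $\varrho=Q_x/\nu$ is at most $e^b$. On $[0,e^b]$,
$$\varrho^{1+1/b}\le1+(1+1/b)(\varrho-1)+11(\sqrt\varrho-1)^2.$$
To check this, use $\varrho^{1/b}\le1+(\varrho-1)/b$ for $\varrho\le4$, and $\varrho^{1/b}\le e$ for $\varrho\ge4$. Take expectations under $\nu$ and multiply over $x$. Hölder's inequality and (15) then give
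$$\nu^{\otimes n}(\mathcal A)\ge Q(\mathcal A)^{b+1}\exp\Big(-11b\sum_x\mathsf h^2(Q_x,\nu)\Big)\ge\exp\big(-C\ln^2T-CH'\ln T\big).$$
For suitable constants in Theorem 2, this is at least $e^{-H/2}$. So $\mathcal D$ meets $\mathcal A$, which contradicts (15). ∎

### B.3 Completing the Proof of Theorem 2

Let $\mathcal V=3a+(\mathcal D\cup\{f^*\})$, with the decoys first in the tie-breaking order. Condition on the policy's random seed and on the context sequence. With probability at least $0.99$, the $T$ contexts are distinct; assume they are.

Consider the *decoy run*, in which purchases are generated by $v^*$ but the oracle minimizes over $\mathcal D$ only. The budget of calls is enforced in this run too. Oracle answers depend only on the queries. The posterior of $f^*$ is therefore always a product distribution, with at most one observation per context. The real run agrees with the decoy run until the first query on which $f^*$ is strictly better than every decoy.

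In the decoy run, let $R=c_3\eta T$, and let $\sigma$ be the first round with $\sum_{t\le\sigma}\mathrm{reg}(p_t)\ge R$. By Lemma 6, $\sigma\le T$. Taking $C$ large in the theorem ensures that $R\ge80$ and $H'\ge3$. Then $\sum_{t\le\sigma}\mathrm{reg}(p_t)\le2R$. Each of the following events has probability at most $0.1$.

1. *The sum $\sum_xJ_\tau(\pi_x)$ exceeds $H'$ by round $\sigma$.* This sum is nondecreasing in time. By Lemma 6 and (13), its mean at round $\sigma$ is at most $C(q\eta+\chi\eta^2)T\le2Cc_2H'$. Apply Markov's inequality with $c_2$ small.

2. *Some query made while this sum is at most $H'$ strictly prefers $f^*$ to every decoy.* Apply Lemma 8 to the posterior at each call. The union bound gives $e^{H'}e^{-2H'}\le0.1$.

3. *The regret up to round $\sigma$ is below $R/2$.* The value $f^*(x_t)$ is independent of $p_t$ and of all earlier values and outcomes. The differences between the round's regret and $\mathrm{reg}(p_t)$ are therefore martingale differences. Their conditional variances are at most $\mathrm{reg}(p_t)$. Chebyshev's inequality gives probability at most $8/R$.

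If none of these events occurs, the two runs agree through round $\sigma$, and the real regret is at least $R/2$. Averaging over the prior, $\mathbb E\,\mathrm{Reg}(T)\ge0.99\cdot0.7\cdot R/2\ge c\eta T$. Some fixed $f^*$ attains this bound. Substituting the value of $\eta$ proves the theorem. ∎

### B.4 The Classical Term

We adapt the construction of Kleinberg and Leighton (2003). Take one context and valuations in $[3/8,5/8]$. Let the demand be $D_0(p)=3/(8p)$ on $[3/8,1/2]$, decreasing linearly to zero at $5/8$. Split $[7/16,1/2]$ into $N=\lceil T^{1/3}\rceil$ equal intervals. Obtain $D_j$ by adding a tent with slopes $\pm1$ on interval $j$.

Each $D_j$ is nonincreasing and $6$-Lipschitz, and all $D_j$ with $j\ge1$ have the same mean. They satisfy Assumptions 1–3 with one common singleton class and $B_\epsilon=1/4$.

Under $D_0$, some interval $j$ receives at most $T/N$ prices in expectation. Each such price contributes at most $1/(100N^2)$ to the KL divergence from $D_0$ to $D_j$, and other prices contribute nothing. By Pinsker's inequality, interval $j$ receives at most $0.6T$ prices in expectation under $D_j$. Every other price loses at least $c/N$. The regret under $D_j$ is therefore $\Omega(T^{2/3})$. ∎
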